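\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\sH}{\mathscr H}
\newcommand{\sU}{\mathscr U_{ad}}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}\ }

\title{Counterexamples and a Sharp Integrability Threshold for the\\ Maximum Principle of Stochastic Volterra Integral Equations}
\author{Claude}
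\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Yong proved a maximum principle for stochastic Volterra integral equations with non-convex control domains and costs with bounded Hessians. For stochastic differential equations, this bound can be replaced by a random process $a(\cdot)$ with bounded time integral. We show that for Volterra equations it cannot. There is a scalar linear-quadratic problem, whose state equation meets the assumptions of Wang and Yong, in which the unique optimal control violates their maximum condition. Under their assumptions on the generator, and with a bounded free term, an almost sure bound on $\int\Phi(a(t))dt$ guarantees the principle if and only if $\Phi(\lambda)$ grows at least like $\lambda\log\lambda$. We also find the exact threshold for each concave modulus of continuity of the generator in its first time variable. In particular, the principle extends to all countably valued stopping times as terminal times if and only if that modulus satisfies Fernique's integral condition. Counterexamples exist for a generic continuous convolution kernel, with the control acting on a suitable set of times.
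\end{abstract}

\noindent\textbf{Keywords.} Stochastic Volterra integral equations, spike variation, maximum principle, counterexample, random terminal time.

\smallskip
\noindent\textbf{AMS Mathematics subject classification.} 93E20, 60H20, 49K45, 60G17

\section{Introduction}

Let $W(\cdot)$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\Pb)$, and let $\F=\{\cF_t\}_{0\le t\le T}$ be its augmented filtration. We study the controlled forward stochastic Volterra integral equation (FSVIE, for short) in $\R^n$
\begin{equation}\label{state}
X(t)=\varphi(t)+\int_0^tb(t,s,X(s),u(s))ds+\int_0^t\sigma(t,s,X(s),u(s))dW(s),\quad t\in[0,T],
\end{equation}
together with the cost functional
\begin{equation}\label{cost0}
J(u)=\E\Big[h(X(T))+\int_0^Tg(t,X(t),u(t))dt\Big].
\end{equation}
The control ranges over the set $\sU$ of progressively measurable processes with values in a given measurable set $U\subseteq\R^m$, which need not be convex.

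\medskip\noindent\textbf{Problem (C).} Minimize $J(u)$ over $u\in\sU$.\medskip

For stochastic differential equations (SDEs, for short), the maximum principle in this generality is due to Peng \cite{Peng}. For FSVIEs with convex $U$, it was obtained by Yong \cite{Yong} through backward stochastic Volterra integral equations. When $U$ is not convex, a spike variation of length $\e$ produces a quadratic form $\mathscr E(\e)$ in the first variation of the state. Wang \cite{Wang} described the limit of $\mathscr E(\e)/\e$ by operator-valued processes. Wang--Yong \cite{WY} expressed it through a system of second-order adjoint equations with unknowns $P_1,\dots,P_4$. Their method was applied to delay systems by Meng--Shi--Wang--Zhang \cite{MSWZ}. More recently, Hamaguchi \cite{Ham} treated a class of singular convolution kernels by an infinite-dimensional lift.

In \cite{Wang,WY} the generator $(b,\sigma)$ is only required to be uniformly continuous in $t$, and the costs may be random. On the other hand, the Hessians of the costs are bounded and the horizon is deterministic. It is remarked in \cite[Section 2]{WY} that the hypotheses leave room for relaxation. For SDEs, both restrictions are indeed harmless: one may allow $|g_{xx}|\le a(t)$ with $\int_0^Ta(t)dt$ bounded, and one may replace $T$ by a bounded stopping time.

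In this paper, we show that both extensions are false for FSVIEs. There are a deterministic bounded kernel $K$, uniformly continuous in $t$, and an adapted process $a\ge0$ with $\int_0^3a(t)dt\le\frac14$, such that $X(t)=\int_0^{t\wedge1}K(t,s)u(s)dW(s)$ satisfies
\begin{equation}\label{intro}
\frac9{16}\,\E\int_0^1u(s)^2ds\le\E\int_0^3a(t)X(t)^2dt\le\frac{25}{16}\,\E\int_0^1u(s)^2ds
\end{equation}
for \emph{every} square integrable adapted $u$. The second-order adjoint equations have an explicit solution in this example, and they predict the bound $\frac14\E\int_0^1u(s)^2ds$ for the middle term. Subtracting $\frac12\E\int_0^1u(s)^2ds$ from the cost therefore gives a problem whose optimal control violates the maximum condition. For another weight $a$, the quotient $\mathscr E(\e)/\e$ has no limit at any spike time in $(0,1)$, so that no other choice of adjoint processes can represent it.

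We then determine exactly how far the boundedness can be relaxed. Suppose that the free term is bounded and that the generator and its first two $x$-derivatives have a concave modulus of continuity $\rho$ in $t$. We prove that an almost sure bound on $\int\Phi(a(t))dt$ guarantees the maximum principle if and only if
\[
\Phi(\lambda)\gtrsim\lambda\Big(1+\int_{1/\lambda}^{1/2}\frac{\rho(r)\,dr}{r\sqrt{\log(1/r)}}\Big)^2\qquad(\lambda\to\infty).
\]
The right-hand side is of order $\lambda$ for SDEs, and of order $\lambda\log\lambda$ for the whole class of generators in \cite{WY}. The theorems of \cite{WY} are not contradicted, since our weights are unbounded. We know of no earlier counterexample or threshold of this kind.

The main idea is the following. As $t$ runs through a very short interval, $K(t,\cdot)$ can run through all sign patterns on a fine partition of $[0,1]$, with a small amplitude. At time $t$ the path of $W$ on $[0,1]$ is known, so an adapted weight can select a pattern correlated with the increments of $W$. The It\^o integral then becomes close to a large multiple of a Lebesgue integral $\int_0^1e(s)u(s)ds$, uniformly in $u$. Letting $e$ run through an orthonormal basis gives \eqref{intro}.

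Several ingredients have precedents. The drift created by anticipating information is classical in the enlargement of filtrations, where Yor \cite{Yor} related its size to entropy, and in anticipating calculus \cite{NP}. Brze\'zniak--Peszat--Zabczyk \cite{BPZ} used Baire category to find continuous kernels whose Wiener convolutions have unbounded paths; see also \cite{KMR}. We borrow the category argument from there. Unbounded paths alone do not give our examples, since we need a finite two-sided estimate for all controls at once. Our positive result combines the duality and spike arguments of \cite{Yong,Wang,WY} with the chaining method of Dudley and Fernique \cite{Dud,Fer}.

Section 2 contains the assumptions. Section 3 states the variational formula for unbounded costs, whose proof is postponed to Section 7. The quadratic form in \eqref{intro} is built in Section 4, and the kernels it requires in Section 5. Section 6 presents the counterexamples and the sharp criteria. Section 8 gives some final comments.

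\section{Preliminaries}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $\E_t=\E[\,\cdot\,|\cF_t]$, and $|F|$ for the Lebesgue measure of $F\subseteq\R$. The letter $C$ denotes constants whose values may change. Objects depending on parameters are taken in jointly measurable versions.

\medskip\noindent\textbf{(H1)} The free term $\varphi$ is bounded, progressively measurable and continuous from $[0,T]$ to $L^2(\Omega)$. For $f=b,\sigma$, the map $f(t,s,x,u)$, defined for $s<t$, is jointly measurable, progressively measurable in $s$ and $C^2$ in $x$. The maps $f(t,s,0,u)$, $f_x$, $f_{xx}$ are bounded. Uniformly in all arguments, $f$ and $f_x$ are continuous in $(t,u)$, and $f_{xx}$ is continuous in $(x,u)$.\medskip

Apart from the boundedness of $\varphi$, this is the setting of \cite{WY}. Equation \eqref{state} has a unique solution, and $\sup_t\|X(t)\|_p$ is bounded uniformly in $u\in\sU$ for each $p<\infty$ (\cite[Proposition 2.1]{WY}).

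A \emph{modulus} is a concave nondecreasing function $\rho:[0,\infty)\to[0,1]$ with $\rho(0)=0$. A jump at $0$ is allowed. For a function $f$ on $(s,T]$, let $\|f\|_\rho$ be the least $C$ such that $|f(t)|\le C$ and $|f(t)-f(t')|\le C\rho(|t-t'|)$ for all $t,t'$.

\medskip\noindent\textbf{(H1)$_\rho$} Assumption (H1) holds and, for some $L>0$ and $f=b,\sigma$,
\[
\|f(\cdot,s,0,u)\|_\rho+\|f_x(\cdot,s,x,u)\|_\rho+\|f_{xx}(\cdot,s,x,u)\|_\rho\le L .
\]
For $\rho=\one_{(0,\infty)}$ this is just (H1). For $\rho=0$ the generator does not depend on $t$.

To treat running costs, terminal costs and random horizons together, let $\mu$ be a finite purely atomic measure on $(0,T]$, possibly zero, and let $S$ be its set of atoms. Put $\nu(dt)=dt+\mu(dt)$ and
\begin{equation}\label{cost}
J(u)=\E\int_{[0,T]}g(t,X(t),u(t))\,\nu(dt),
\end{equation}
where $g(t,x,u)$ does not depend on $u$ for $t\in S$. The cost \eqref{cost0} corresponds to $\mu=\delta_T$ and $g(T,x,u)=h(x)$. We denote by $L^p_\F(\nu)$ the space of progressively measurable elements of $L^p(\nu\otimes\Pb)$.

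Throughout, $\Phi:[0,\infty)\to[0,\infty)$ is nondecreasing and $\Phi(\lambda)\ge\lambda$.

\medskip\noindent\textbf{(H2)$_\Phi$} The map $g$ is jointly measurable, progressively measurable in $t$ and $C^2$ in $x$. There are $L>0$ and a progressively measurable $a\ge0$ such that
\[
|g(t,0,u)|+|g_x(t,0,u)|+|g_{xx}(t,x,u)|\le L(1+a(t)),\qquad\int\Phi(a(t))\,\nu(dt)\le L\quad\text{a.s.}
\]

The threshold will be expressed by the function
\[
D(\lambda)=1+\int_{1/(\lambda\vee2)}^{1/2}\frac{\rho(r)\,dr}{r\sqrt{\log(1/r)}}
\]
and the condition
\begin{equation}\label{crit}
\liminf_{\lambda\to\infty}\frac{\Phi(\lambda)}{\lambda D(\lambda)^2}>0 .
\end{equation}
For integers $m\ge0$, set
\[
r_m=2^{-2^m},\qquad\rho_m=\rho(r_m),\qquad D_m=1+\sum_{j=0}^m2^{j/2}\rho_j .
\]
The integral of $1/(r\sqrt{\log(1/r)})$ over $[r_{m+1},r_m]$ is a fixed multiple of $2^{m/2}$. Since $\rho$ is monotone and at most $1$, it follows that
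\begin{equation}\label{Dm}
D_{m+1}\le3D_m,\qquad C^{-1}D_m\le D(\lambda)\le CD_m\quad\text{for }1/r_m\le\lambda\le1/r_{m+1}.
\end{equation}

\section{Variation of the Cost Functional}

Fix a state-control pair $(\bar X,\bar u)$ and $v\in\sU$. Let $u^{\tau,\e}$ equal $v$ on $[\tau,\tau+\e)$ and $\bar u$ elsewhere. Omitted state and control arguments are understood to be $(\bar X,\bar u)$. For $f=b,\sigma$ we put
\[
\delta f(t,s)=\big[f(t,s,\bar X(s),v(s))-f(t,s,\bar X(s),\bar u(s))\big]\one_{\{s<t\}} .
\]
Let $\cL\psi$ be the solution $x$ of
\[
x(t)=\psi(t)+\int_0^tb_x(t,s)x(s)ds+\int_0^t\sigma_x(t,s)x(s)dW(s).
\]
By the Burkholder--Davis--Gundy and Gronwall inequalities, for $2\le p<\infty$ the operator $\cL$ is bounded on $L^p_\F(\nu)$ and also for the norm $\sup_t\|\psi(t)\|_p$.

Suppose first that $a$ is bounded. Let $Y=\cL^*g_x^\top$, with the adjoint taken in $L^2_\F(\nu)$, and define $Z$ by $Y(t)=\E Y(t)+\int_0^tZ(t,s)dW(s)$. The Hamiltonian is
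\[
H(s,x,u)=g(s,x,u)+\one_{\{s\notin S\}}\int_{(s,T]}\Big(\langle\E_sY(t),b(t,s,x,u)\rangle+\langle Z(t,s),\sigma(t,s,x,u)\rangle\Big)\nu(dt).
\]
With $\delta H(\tau)=H(\tau,\bar X(\tau),v(\tau))-H(\tau,\bar X(\tau),\bar u(\tau))$ and $\xi_\tau=\cL[\delta\sigma(\cdot,\tau)]$, let
\begin{equation}\label{sH}
\sH^v(\tau)=\delta H(\tau)+\frac12\E_\tau\int_{(\tau,T]}\xi_\tau(t)^\top H_{xx}(t)\xi_\tau(t)\,\nu(dt),
\end{equation}
taken in a progressively measurable version.

For $\mu=\delta_T$, the duality principle \cite[Theorem 5.1]{Yong} identifies $(Y,Z)$ and $H$ with the first-order adjoint processes and the Hamiltonian of \cite{WY}. The quadratic term in \eqref{sH} is the one introduced in \cite{Wang} and expressed through $P_1,\dots,P_4$ in \cite{WY}. The maximum condition of these papers is $\sH^v\ge0$. We work with \eqref{sH}; for the counterexample, we also check the form given in \cite{WY} directly.

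For unbounded $a$, let $\sH^v_k$ be the process \eqref{sH} for the same pair $(\bar X,\bar u)$ and the truncated cost rate $g\one_{\{a\le k\}}$.

\begin{definition}\label{defMC}
The pair $(\bar X,\bar u)$ satisfies the \emph{maximum condition} if, for each $v\in\sU$, the processes $\sH^v_k$ converge in $L^1(dt\otimes\Pb)$ as $k\to\infty$, and their limit $\sH^v$ is nonnegative $dt\otimes\Pb$-a.e.
\end{definition}

In our counterexamples the limit will exist, and only its sign will be wrong. The positive half of our results rests on the following theorem, proved in Section 7.

\begin{theorem}\label{var}
Let {\rm(H1)$_\rho$}, {\rm(H2)$_\Phi$} and \eqref{crit} hold. Then $J$ is finite on $\sU$. For all $\bar u,v\in\sU$, the limit $\sH^v=\lim_k\sH_k^v$ exists in $L^1(dt\otimes\Pb)$, and
\begin{equation}\label{formula}
\lim_{\e\downarrow0}\int_0^{T-\e}\Big|\frac{J(u^{\tau,\e})-J(\bar u)}\e-\E\sH^v(\tau)\Big|d\tau=0 .
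\end{equation}
\end{theorem}

We also record a localization property. For a progressively measurable set $\mathcal A$, let $v_{\mathcal A}$ equal $v$ on $\mathcal A$ and $\bar u$ elsewhere. Replacing $v$ by $v_{\mathcal A}$ multiplies $\delta H(\tau)$ and $\xi_\tau$ by the $\cF_\tau$-measurable factor $\one_{\mathcal A}(\tau)$. Hence
\begin{equation}\label{local}
\sH_k^{v_{\mathcal A}}=\one_{\mathcal A}\sH_k^v .
\end{equation}
Together with \eqref{formula}, this shows that the limit in Theorem \ref{var} does not depend on the choice of $a$.

\section{Construction of the Quadratic Form}

In this section and the next, $T=3$ and all processes are scalar. For progressively measurable $u$ on $[0,1]$ we write
\[
\|u\|^2=\E\int_0^1u(s)^2ds,\qquad\langle e,u\rangle=\int_0^1e(s)u(s)ds,
\]
and we always assume $\|u\|<\infty$. In the following lemma, the signs do not depend on $u$.

\begin{lemma}\label{signs}
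Let $e,\chi:[0,1]\to\{-1,1\}$ be Borel, let $R\ge1$, and let $\ell\ge R^4$ be an integer. Put $A_i=[\frac{i-1}\ell,\frac i\ell)$. There are $\cF_{3/2}$-measurable random signs $\beta_1,\dots,\beta_\ell$ such that, for every $u$,
\begin{equation}\label{signest}
\Big\|\frac R{\sqrt\ell}\sum_{i=1}^\ell\beta_i\int_{A_i}\chi u\,dW-\langle e,u\rangle\Big\|_2\le\frac3R\|u\| .
\end{equation}
\end{lemma}

\begin{proof}
The variables $G_i=\sqrt\ell\int_{A_i}e\chi\,dW$ are standard normal. Let $\widehat G_i=(-R)\vee(G_i\wedge R)$. Since $(|z|-R)^+\le z^2/(4R)$, we have $\|G_i-\widehat G_i\|_2\le1/R$.

From the increments of $W$ on $[1,\frac32]$, construct independent variables $\upsilon_1,\dots,\upsilon_\ell$, uniform on $[-1,1]$. Set $\beta_i=1$ if $\upsilon_i<\widehat G_i/R$, and $\beta_i=-1$ otherwise. Given $\cF_1$ and $\upsilon_1,\dots,\upsilon_{i-1}$, the conditional mean of $\beta_i$ is $\widehat G_i/R$.

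Let $\E^{i}$ denote conditional expectation given $\cF_{(i-1)/\ell}\vee\sigma(\upsilon_1,\dots,\upsilon_{i-1})$, and put
\[
M_i=\int_{A_i}\chi u\,dW,\qquad L_i=\int_{A_i}eu\,ds .
\]
The conditional It\^o isometry gives $\E^i[G_iM_i]=\sqrt\ell\,\E^iL_i$. Also $R\,\E^i[\beta_iM_i]=\E^i[\widehat G_iM_i]$. Hence the variable on the left of \eqref{signest} equals
\[
\frac R{\sqrt\ell}\sum_i\big(\beta_iM_i-\E^i[\beta_iM_i]\big)+\frac1{\sqrt\ell}\sum_i\E^i\big[(\widehat G_i-G_i)M_i\big]-\sum_i\big(L_i-\E^iL_i\big).
\]
The first and third sums consist of martingale differences. So the first and third terms have norms at most $R\ell^{-1/2}\|u\|$ and $\ell^{-1/2}\|u\|$. By the Cauchy--Schwarz inequality, the middle term is at most
\[
\frac1{R\sqrt\ell}\sum_i(\E^iM_i^2)^{1/2}\le\frac1R\Big(\sum_i\E^iM_i^2\Big)^{1/2}
\]
in absolute value, so its norm is at most $\|u\|/R$. Since $\ell\ge R^4$, the estimate follows.
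\end{proof}

By a \emph{kernel} we mean a bounded Borel function $K(t,s)$ on $\{0\le s\le1,\ s<t\le3\}$. We put
\[
X^u(t)=\int_0^1K(t,s)u(s)dW(s),\qquad t\in[2,3].
\]
If $\theta$ is a countably valued random time in $[2,3]$, then $X^u(\theta)=\sum_t\one_{\{\theta=t\}}X^u(t)$ does not depend on the version of $X^u$.

Let $e_1,e_2,\dots$ be the Walsh basis of $L^2(0,1)$. These functions take the values $\pm1$, and the first $2^m$ of them span the dyadic step functions of mesh $2^{-m}$. For $j\ge1$ set
\[
\eta_j=2^{-j-2},\qquad I_j=(3-2^{1-j},\,3-2^{-j}).
\]
The $I_j$ are disjoint subintervals of $(2,3)$, and $\sum_j\eta_j=\frac14$.

\begin{definition}\label{detect}
Given $\Phi$, a kernel $K$ \emph{detects} $e_j$ if there are a Borel set $N\subseteq[0,1]$, numbers $w,\lambda>0$ and a finitely valued $\cF_{3/2}$-measurable time $\theta$ such that
\begin{gather}
|N|<\eta_j,\qquad[\theta,\theta+w/\lambda]\subset I_j,\qquad(1+\|K\|_\infty^2)\,w\,\frac{\Phi(\lambda)}\lambda<\eta_j,\label{d1}\\
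\sup\Big\{\big\|\sqrt w\,X^u(\theta+y)-\langle e_j,u\rangle\big\|_2\ \Big|\ 0\le y\le\frac w\lambda,\ \|u\|\le1,\ u=0\text{ on }N\Big\}<\eta_j.\label{d2}
\end{gather}
\end{definition}

Note that \eqref{d1} forces $w<1$. For a nonempty set $\mathbb J$ of positive integers, let $\Pi_{\mathbb J}u=\sum_{j\in\mathbb J}\langle e_j,u\rangle e_j$, and define $\|\Pi_{\mathbb J}u\|$ by the same formula as $\|u\|$.

\begin{theorem}\label{form}
Suppose that $K$ detects every $e_j$, with data $(N_j,w_j,\lambda_j,\theta_j)$. Let $F=[0,1]\setminus\bigcup_jN_j$, so that $|F|\ge\frac34$. For each nonempty $\mathbb J$ there are a progressively measurable $a\ge0$ vanishing on $[0,2]$, a countably valued stopping time $\theta\in(2,3)$ and a constant $\bar w>0$ such that
\begin{equation}\label{abounds}
\int_0^3a\,dt=\bar w,\qquad(1+\|K\|_\infty^2)\bar w\le\frac14,\qquad\int_0^3\Phi(a)dt\le3\Phi(0)+\frac14,
\end{equation}
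and such that the forms $Q_1(u)=\E\int_2^3a(t)X^u(t)^2dt$ and $Q_2(u)=\bar w\,\E[X^u(\theta)^2]$ satisfy
\begin{equation}\label{frame}
\big|Q_i(u)^{1/2}-\|\Pi_{\mathbb J}u\|\big|\le\frac14\|u\|,\qquad i=1,2,
\end{equation}
for every $u$ vanishing outside $F$.
\end{theorem}

\begin{proof}
Define
\[
a(t)=\sum_{j\in\mathbb J}\lambda_j\one_{[\theta_j,\theta_j+w_j/\lambda_j]}(t),\qquad\bar w=\sum_{j\in\mathbb J}w_j .
\]
This process vanishes on $[0,2]$ and is known at time $2$, so it is progressively measurable. The intervals in the sum are disjoint, and \eqref{abounds} follows from \eqref{d1}.

From the increments of $W$ on $[\frac32,2]$, construct an index $\iota\in\mathbb J$ with $\Pb(\iota=j)=w_j/\bar w$. Put $\theta=\theta_\iota$. It is $\cF_2$-measurable and exceeds $2$, so it is a stopping time. Since $\iota$ is independent of $\cF_{3/2}$,
\[
Q_1(u)=\sum_{j\in\mathbb J}\int_0^1\big\|\sqrt{w_j}\,X^u(\theta_j+zw_j/\lambda_j)\big\|_2^2dz,\qquad Q_2(u)=\sum_{j\in\mathbb J}\big\|\sqrt{w_j}\,X^u(\theta_j)\big\|_2^2 .
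\]
On the other hand, $\|\Pi_{\mathbb J}u\|^2=\sum_{j\in\mathbb J}\|\langle e_j,u\rangle\|_2^2$. Minkowski's inequality, \eqref{d2} and $\sum_j\eta_j^2\le\frac1{16}$ give \eqref{frame}.
\end{proof}

If $\mathbb J$ contains all positive integers, then $\Pi_{\mathbb J}u=u$. A lacunary choice of $\mathbb J$ destroys the first-order expansion along spikes.

\begin{corollary}\label{osc}
In Theorem \ref{form} one can choose $\mathbb J$ so that, for $i=1,2$ and every density point $\tau$ of $F$,
\[
\liminf_{\e\downarrow0}\frac{Q_i(\one_{F\cap[\tau,\tau+\e)})}\e\le\frac1{16},\qquad\limsup_{\e\downarrow0}\frac{Q_i(\one_{F\cap[\tau,\tau+\e)})}\e\ge\frac9{16}.
\]
\end{corollary}

\begin{proof}
Let $\mathbb J$ consist of the integers in $(2^{k^2},2^{(k+1)^2}]$ with $k$ even. Let $f=\e^{-1/2}\one_{[\tau,\tau+\e)}$, and let $f_m$ be its projection on the dyadic step functions of mesh $2^{-m}$. Then $\|f_m\|^2\le2^m\e$. Also $\|f-f_m\|^2\le2^{1-m}/\e$, since $f$ is nonconstant on at most two dyadic cells.

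Take $\e=2^{-k^2-k}$. Both $\|f_{k^2}\|^2$ and $\|f-f_{(k+1)^2}\|^2$ are at most $2^{-k}$. So $\|\Pi_{\mathbb J}f\|$ tends to $1$ along even $k$ and to $0$ along odd $k$. At a density point, $\|\one_Ff-f\|\to0$. Now apply \eqref{frame} to $\one_Ff$.
\end{proof}

\section{Existence of the Kernels}

We give two constructions. The first respects a prescribed modulus, and the second produces convolution kernels.

\subsection{Kernels with a prescribed modulus}

\begin{theorem}\label{modulus}
Suppose that \eqref{crit} fails. Then there is a kernel $K$ which detects every $e_j$ with $N_j=\varnothing$. It satisfies $|K|\le1$ and $|K(t,s)-K(t',s)|\le6\rho(|t-t'|)$, and it is uniformly continuous in $t$, uniformly in $s$.
\end{theorem}

\begin{proof}
Since $\Phi(\lambda)\ge\lambda$, the function $D$ is unbounded. We take $K=\sum_j2^{-j}K_j$, where $K_j$ vanishes for $t\notin I_j$ and is constructed as follows.

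Fix $j$. Let $t_*$ be the midpoint of $I_j$ and $R=4/\eta_j$. Choose $m_0$ with $2^{m_0}\ge R^4$ and $8r_{m_0}\le|I_j|$. For a large $\lambda$, to be chosen in Step 3, define $m_1>m_0$ by $r_{m_1+3}<1/\lambda\le r_{m_1+2}$. Put
\[
\gamma_m=\rho_{m+2}-\rho_{m+3}\quad(m_0\le m<m_1),\qquad\gamma_{m_1}=\rho_{m_1+2}.
\]
These numbers are nonnegative, and $\gamma_m+\dots+\gamma_{m_1}=\rho_{m+2}$.

\step{Step 1. Coding sign patterns by times.}
Write each integer $p\in[2^{m_0},2^{m_1+1})$ as $p=2^m+i$ with $0\le i<2^m$. Set $m(p)=m$ and $A^p=[i2^{-m},(i+1)2^{-m})$. For a vector of signs $\beta=(\beta_p)$ define
\[
t_\beta=t_*+\sum_p\beta_p4^{-p},\qquad T_\beta=[t_\beta,t_\beta+r_{m_1+2}],
\]
and
\[
K_j(t,s)=\sum_p\gamma_{m(p)}\beta_p\one_{A^p}(s)\qquad\text{for }t\in T_\beta .
\]
Suppose that $\beta$ and $\beta'$ first differ at $p$, and let $m=m(p)$. Then $|t_\beta-t_{\beta'}|\ge\frac43\,4^{-p}\ge5r_{m+2}$. So $T_\beta$ and $T_{\beta'}$ are at distance at least $r_{m+2}$, while the values of $K_j$ on them differ by at most $2\rho_{m+2}$. Moreover, $|K_j|\le\rho_{m_0+2}\le1$, and each $T_\beta$ is at distance at least $r_{m_0}$ from the complement of $I_j$.

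Thus $K_j(\cdot,s)$ has modulus $2\rho$ on the closed set where it has been defined. Interpolate linearly in $t$ across the finitely many gaps. By concavity, the modulus on each gap is still $2\rho$, so the modulus on the whole interval is at most $6\rho$. Also $K_j$ is Lipschitz in $t$, uniformly in $s$. Since the series for $K$ converges uniformly, $K$ has the stated regularity, whatever the values of $\lambda$.

\step{Step 2. Choice of the random time.}
For each $m_0\le m\le m_1$, apply Lemma \ref{signs} with $\ell=2^m$, $e=e_j$ and $\chi=1$. This gives a random vector $\beta=(\beta_p)$. Let
\[
\theta=t_\beta,\qquad\Lambda=\frac1R\sum_{m=m_0}^{m_1}2^{m/2}\gamma_m,\qquad w=\frac{4^j}{\Lambda^2}.
\]
For $0\le y\le1/\lambda$ we have $\theta+y\in T_\beta$, and therefore
\[
\sqrt w\,X^u(\theta+y)=\sum_{m=m_0}^{m_1}\frac{2^{m/2}\gamma_m}{R\Lambda}\cdot\frac R{2^{m/2}}\sum_{m(p)=m}\beta_p\int_{A^p}u\,dW .
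\]
This is a convex combination of the sums in \eqref{signest}. So it is within $\frac34\eta_j\|u\|$ of $\langle e_j,u\rangle$ in $L^2(\Omega)$.

\step{Step 3. Choice of $\lambda$.}
Summation by parts and $1-2^{-1/2}\ge\frac14$ give
\[
R\Lambda\ge\frac14\sum_{m=m_0}^{m_1}2^{m/2}\rho_{m+2}=\frac18(D_{m_1+2}-D_{m_0+1}).
\]
By \eqref{Dm} and the unboundedness of $D$, we get $w\le C_j/D(\lambda)^2$ for large $\lambda$, with $C_j$ independent of $\lambda$. As \eqref{crit} fails, we can choose such a $\lambda$ with $2w\Phi(\lambda)/\lambda<\eta_j$. Then $w/\lambda<1/\lambda$, and \eqref{d1}--\eqref{d2} hold with $N=\varnothing$.
\end{proof}

\subsection{Generic convolution kernels}

\begin{theorem}\label{generic}
Suppose that $\liminf_{\lambda\to\infty}\Phi(\lambda)/(\lambda\log\lambda)=0$. Then the set of $\kappa\in C([0,3])$ for which $K(t,s)=\kappa(t-s)$ detects every $e_j$ is a dense $G_\delta$ set.
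\end{theorem}

\begin{proof}
By Baire's theorem, it suffices to show that the set of $\kappa$ detecting a fixed $e_j$ is open and dense.

If $\theta$ takes $k$ values, changing $\kappa$ by at most $\delta$ in the uniform norm changes $X^u(\theta+y)$ by at most $\sqrt k\,\delta\|u\|$ in $L^2(\Omega)$. The inequalities in Definition \ref{detect} are strict, so the set is open.

For density, fix $\kappa_0\in C^1([0,3])$ and $\delta\in(0,1)$. Let $X_0^u$ correspond to $\kappa_0$. By the stochastic Fubini theorem,
\[
X_0^u(t)=X_0^u(2)+\int_2^t\int_0^1\kappa_0'(r-s)u(s)dW(s)\,dr .
\]
Hence $\|X^u_0(\vartheta)\|_2\le C_0\|u\|$ for every finitely valued random time $\vartheta\in[2,3]$, where $C_0=\|\kappa_0\|_\infty+\|\kappa_0'\|_\infty$.

Let $R=6/\eta_j$, and let $q\ge32/\eta_j$ be an even integer. For large $\lambda$ put
\[
\ell=\Big\lfloor\frac{\log\lambda}{3\log q}\Big\rfloor\ge R^4,\qquad d_i=q^{-\ell-i}\quad(1\le i\le\ell+1),\qquad w=\frac{R^2}{\delta^2\ell}.
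\]
Then $1/\lambda\le d_{\ell+1}$. On $A_i=[\frac{i-1}\ell,\frac i\ell)$ define $\chi(s)=(-1)^{\lfloor s/d_i\rfloor}$, and let $\chi(1)=1$. Choose a continuous $\widetilde\chi:\R\to[-1,1]$ which agrees with $\chi$ at each point of $A_i$ whose distance from $d_i\mathbb Z$ and from the endpoints of $A_i$ exceeds $d_{\ell+1}$. With $t_*$ the midpoint of $I_j$, set
\[
\kappa(r)=\kappa_0(r)+\delta\,\widetilde\chi(t_*-r).
\]
Let $N$ consist of the points $s\in A_i$, $1\le i\le\ell$, that lie within $2d_1$ of an endpoint of $A_i$ or within $4d_{i+1}$ of $d_i\mathbb Z$. Then $|N|\le8/q+20\ell d_1<\eta_j$ for large $\lambda$.

Take the signs $\beta_i$ of Lemma \ref{signs} for $e_j$ and $\chi$, and let
\[
\theta=t_*+\sum_{i=1}^\ell\frac{1-\beta_i}2\,d_i .
\]
For large $\lambda$ we have $[\theta,\theta+d_{\ell+1}]\subset I_j$. Let $0\le y\le d_{\ell+1}$, $z=\theta+y-t_*$ and $s\in A_i\setminus N$. Since $0\le z\le\frac43d_1$, the point $s-z$ lies in $A_i$, at distance more than $d_{\ell+1}$ from its endpoints. Moreover, $z$ is the sum of an even multiple of $d_i$, of $\frac12(1-\beta_i)d_i$, and of a number in $[0,2d_{i+1}]$. So $s-z$ is at distance more than $2d_{i+1}$ from $d_i\mathbb Z$, and $\widetilde\chi(s-z)=\beta_i\chi(s)$.

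Consequently, for $u$ vanishing on $N$,
\[
\sqrt w\,X^u(\theta+y)=\sqrt w\,X_0^u(\theta+y)+\frac R{\sqrt\ell}\sum_i\beta_i\int_{A_i}\chi u\,dW .
\]
This is within $(C_0\sqrt w+\eta_j/2)\|u\|$ of $\langle e_j,u\rangle$. Finally, $w\le C/\log\lambda$ with $C$ independent of $\lambda$. By the assumption on $\Phi$, a suitable large $\lambda$ gives \eqref{d1}--\eqref{d2}. Since $\|\kappa-\kappa_0\|_\infty\le\delta$, density follows.
\end{proof}

\section{The Range of the Maximum Principle and Related Extensions}

We now return to Problem (C). We first give the counterexamples, and then combine them with Theorem \ref{var}.

\subsection{The counterexamples}

Let $K$ be a kernel from Theorem \ref{modulus} or Theorem \ref{generic}. Take $F,a,\theta,\bar w$ from Theorem \ref{form}, with $\mathbb J$ the set of all positive integers. In the first case $F=[0,1]$, and \eqref{frame} is \eqref{intro}. Let $U=\{0,1\}$, and let $c=-\frac12$ on $F$ and $c=1$ elsewhere. Consider
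\begin{gather}
X(t)=\int_0^tK(t,s)\one_F(s)u(s)dW(s),\qquad t\in[0,3],\label{ex}\\
J_1(u)=\E\int_0^3\big(a(t)X(t)^2+c(t)u(t)^2\big)dt,\qquad J_2(u)=\E\Big[\bar wX(\theta)^2+\int_0^\theta c(t)u(t)^2dt\Big].\notag
\end{gather}
Equation \eqref{ex} satisfies (H1), and it satisfies (H1)$_\rho$ when $K$ comes from Theorem \ref{modulus}. By \eqref{abounds}, $J_1$ satisfies (H2)$_\Phi$ with $\mu=0$.

The functional $J_2$ is an instance of
\begin{equation}\label{stop}
J(u)=\E\Big[h(X(\theta))+\int_0^\theta g^0(t,X(t),u(t))dt\Big].
\end{equation}
Here $\theta\in(0,T]$ is a countably valued stopping time, $g^0$ satisfies (H2)$_\Phi$ with zero weight, and $h$ is $\cF_\theta$-measurable and $C^2$, with $h(0)$, $h_x(0)$, $h_{xx}$ bounded. To write \eqref{stop} in the form \eqref{cost}, let $\mu$ be the law of $\theta$. Put
\[
\hat a(t)=\frac{\one_{\{\theta=t\}}}{\mu(\{t\})},\quad g=\hat a\,h\quad\text{on }S;\qquad\hat a=0,\quad g=\one_{\{t\le\theta\}}g^0\quad\text{off }S .
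\]
Since $\int\hat a\,d\nu=1$, assumption (H2)$_\Phi$ holds with $\Phi(\lambda)=\lambda$ and the weight $\hat a$. This gives the maximum condition for \eqref{stop} its meaning.

\begin{proposition}\label{counter}
The costs $J_1,J_2$ are finite on $\sU$. The control $\bar u=0$ is optimal for both, and it is the only optimal control for $J_1$. In both problems the limit $\sH^v$ exists for every $v$, and for $v\equiv1$,
\[
\sH^v(\tau)\le-\tfrac14\qquad\text{a.s., for a.e. }\tau\in F .
\]
\end{proposition}

\begin{proof}
By \eqref{frame}, $\frac9{16}\|\one_Fu\|^2\le Q_i(\one_Fu)\le\frac{25}{16}\|\one_Fu\|^2$. So the costs are finite, and
\[
J_1(u)\ge\frac1{16}\E\int_0^3u^2dt,\qquad J_2(u)\ge\frac1{16}\E\int_0^\theta u^2dt,\qquad J_1(0)=J_2(0)=0 .
\]
At $\bar u=0$ we have $\bar X=0$ and $g_x=0$. Thus $Y=Z=0$ for every truncation, and $H$ is the truncated cost rate. Since $b_x=\sigma_x=0$, we have $\xi_\tau(t)=K(t,\tau)\one_F(\tau)v(\tau)$ for $t>\tau$. By monotone convergence the limits $\sH^v$ exist. For $\tau\in F$ they equal
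\[
v(\tau)^2\Big(-\frac12+\E_\tau\int_2^3a(t)K(t,\tau)^2dt\Big)\qquad\text{and}\qquad v(\tau)^2\Big(-\frac12+\bar w\,\E_\tau[K(\theta,\tau)^2]\Big),
\]
respectively. Both brackets are at most $-\frac12+\bar w\|K\|_\infty^2\le-\frac14$.
\end{proof}

The same proof works for $U=[-1,1]$.

\begin{remark}
For $J_1$, the second-order adjoint system of \cite{WY} has the explicit solution $P_1=P_2=P_4=0$, $P_3=2a$. Each $P_3(t)$ is bounded, and so is $\int_0^3P_3(t)dt$. The maximum condition of \cite[Theorem 6.1]{WY} is thus meaningful without any truncation. Its left-hand side is the first expression displayed above, so the condition is false.

One can also locate the step that breaks down. Write $a(t)=\E a(t)+\int_0^t\alpha(t,r)dW(r)$, and let $\mathcal X(t,r)=\int_0^rK(t,s)u(s)dW(s)$ be the auxiliary process of \cite{WY}. For $t\in[2,3]$, It\^o's formula gives
\[
\E[a(t)X^u(t)^2]=\E\int_0^1a(t)K(t,r)^2u(r)^2dr+2\E\int_0^1\alpha(t,r)\mathcal X(t,r)K(t,r)u(r)dr .
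\]
For $u=\one_{[\tau,\tau+\e)}$, the last term is $o(\e)$ for each fixed $t$, as in \cite[(4.7)]{WY}. When $F=[0,1]$, however, its integral over $t$ is at least $(\frac9{16}-\frac14)\e$.
\end{remark}

\subsection{The sharp threshold}

The main result of this paper is the following.

\begin{theorem}\label{main}
Let $\rho$ be a modulus, and let $\Phi$ be nondecreasing with $\Phi(\lambda)\ge\lambda$. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] Condition \eqref{crit} holds.
\item[\rm(ii)] In every problem \eqref{state}, \eqref{cost} which satisfies {\rm(H1)$_\rho$} and {\rm(H2)$_\Phi$} and has finite cost on $\sU$, every optimal pair satisfies the maximum condition.
\end{enumerate}
If {\rm(i)} fails, then {\rm(ii)} fails for a scalar linear-quadratic problem with a deterministic kernel, $\mu=0$ and a unique optimal control.
\end{theorem}

\begin{proof}
Let (i) hold, and let $\bar u$ be optimal. By Theorem \ref{var}, $\E\sH^v(\tau)\ge0$ for a.e.\ $\tau$, for each $v$. Apply this to $v_{\mathcal A}$ with $\mathcal A=\{\sH^v<0\}$. By \eqref{local}, $\mathcal A$ is a null set. If (i) fails, use Theorem \ref{modulus} and the cost $J_1$ of Proposition \ref{counter}.
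\end{proof}

Computing $D$ gives the following orders for the least admissible $\Phi$.
\begin{center}
\begin{tabular}{ll}
Regularity of the generator in $t$ & Threshold\\ \hline
(H1) only & $\lambda\log\lambda$\\
$\rho(r)\asymp(\log\frac1r)^{-\gamma}$ near $0$, $0<\gamma<\frac12$ & $\lambda(\log\lambda)^{1-2\gamma}$\\
$\rho(r)\asymp(\log\frac1r)^{-1/2}$ near $0$ & $\lambda(\log\log\lambda)^2$\\
$\rho(r)=O((\log\frac1r)^{-\gamma})$, $\gamma>\frac12$ & $\lambda$
\end{tabular}
\end{center}
The last line contains H\"older continuous generators and SDEs. The threshold in the first line cannot be lowered by passing to convolution kernels, as Theorem \ref{generic} and Proposition \ref{counter} show.

\begin{corollary}\label{conv}
Let $\liminf_{\lambda\to\infty}\Phi(\lambda)/(\lambda\log\lambda)=0$. For every $\kappa$ in a dense $G_\delta$ subset of $C([0,3])$, there is a Borel set $F\subseteq[0,1]$ with $|F|\ge\frac34$ such that the maximum principle for
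\[
X(t)=\int_0^t\kappa(t-s)\one_F(s)u(s)dW(s)
\]
fails for a quadratic running cost satisfying {\rm(H2)$_\Phi$}, and also for a quadratic cost of the form \eqref{stop}.
\end{corollary}

\subsection{Random terminal times}

\begin{theorem}\label{stopping}
Let $\rho$ be a modulus. Every optimal pair of every problem \eqref{state}, \eqref{stop} satisfying {\rm(H1)$_\rho$}, with $\theta$ countably valued, satisfies the maximum condition if and only if
\begin{equation}\label{fernique}
\int_0^{1/2}\frac{\rho(r)\,dr}{r\sqrt{\log(1/r)}}<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Condition \eqref{fernique} is \eqref{crit} for $\Phi(\lambda)=\lambda$. Sufficiency follows from Theorem \ref{main}. Necessity follows from Theorem \ref{modulus} and the cost $J_2$ of Proposition \ref{counter}.
\end{proof}

Condition \eqref{fernique} is Fernique's sufficient condition for the continuity of a Gaussian process whose increments have standard deviation at most $\rho$ (see \cite{Fer}). In the counterexample $J_2$, all coefficients are deterministic and the Hessians are bounded. Only the terminal time is random.

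\subsection{Dynamic games}

The examples also restrict the growth in the control that the game version of the principle, \cite[Theorem 6.2]{WY}, can tolerate. Let Player 1 choose $u_1\in\{0,1\}$ and drive \eqref{ex}. Let Player 2 choose $u_2\in[0,\infty)$. Take the costs
\[
J^1=\E\int_0^3\big(u_2^2X^2+cu_1^2\big)dt,\qquad J^2=\E\int_0^3\big|\arctan u_2-\arctan\sqrt a\big|dt ,
\]
where $J^1$ may be infinite for some $u_2$. The only random coefficient, $\arctan\sqrt a$, is bounded. By Proposition \ref{counter}, $(\bar u_1,\bar u_2)=(0,\sqrt a)$ is an open-loop Nash equilibrium with $\int_0^3\bar u_2^2dt\le\frac14$, and Player 1's maximum condition fails there. So the Hessian $g_{xx}$ cannot be allowed to grow quadratically in the controls, even at square integrable equilibria.

\section{A Proof of Theorem \ref{var}}

All constants in this section are independent of $\tau$, $\e$ and $v$. Except in Step 2, they are also independent of the truncation level $k$.

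\step{Step 1. Estimates for the state.}
Let $E=[\tau,\tau+\e)$, let $X^{\tau,\e}$ be the state for $u^{\tau,\e}$, and put $\Delta=X^{\tau,\e}-\bar X$. For $f=b,\sigma$ define
\[
R^f(t,s)=f(t,s,X^{\tau,\e}(s),u^{\tau,\e}(s))-f(t,s,\bar X(s),\bar u(s))-f_x(t,s)\Delta(s).
\]
Then
\begin{equation}\label{Delta}
\Delta=\cL\Big[\int_0^\cdot R^b(\cdot,s)ds+\int_0^\cdot R^\sigma(\cdot,s)dW(s)\Big].
\end{equation}
Taylor's formula and (H1)$_\rho$ give
\begin{equation}\label{Rf}
\begin{gathered}
\|\delta f(\cdot,s)\|_\rho\le C(1+|\bar X(s)|),\\
\|R^f(\cdot,s)-\delta f(\cdot,s)\one_E(s)\|_\rho\le C\big(|\Delta(s)|\one_E(s)+|\Delta(s)|^2\big).
\end{gathered}
\end{equation}
Let $X_1=\cL[\int_E\delta\sigma(\cdot,s)dW(s)]$. For $2\le p<\infty$,
\begin{equation}\label{orders}
\sup_t\|\Delta(t)\|_p\le C_p\sqrt\e,\qquad\sup_t\|\Delta(t)-X_1(t)\|_p\le C_p\e .
\end{equation}
The first bound is the usual Gronwall estimate. The second follows from the first, \eqref{Delta} and \eqref{Rf}.

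\step{Step 2. Bounded weights.}
We prove \eqref{formula} when $a$ is bounded. This case is essentially contained in \cite{Wang,WY}. We include a proof because our $g_{xx}$ is only measurable in $t$ and $\mu$ is general.

There is $\Theta\in L^2_\F(\nu)$ with $|H|\le\Theta(1+|x|^2)$, $|H_x|\le\Theta(1+|x|)$ and $|H_{xx}|\le\Theta$. By \eqref{Delta} and the definition of $(Y,Z)$,
\[
\E\int g_x\Delta\,d\nu=\E\int_0^T\!\!\int_{(s,T]}\Big(\langle\E_sY(t),R^b(t,s)\rangle+\langle Z(t,s),R^\sigma(t,s)\rangle\Big)\nu(dt)\,ds .
\]
Consequently, with $\delta H_x$ defined like $\delta H$,
\begin{align*}
J(u^{\tau,\e})-J(\bar u)&=\E\int\big[H(s,X^{\tau,\e},u^{\tau,\e})-H(s,\bar X,\bar u)-H_x(s)\Delta\big]\nu(ds)\\
&=\E\int_E(\delta H+\delta H_x\Delta)ds+\E\int\!\!\int_0^1(1-z)\Delta^\top H_{xx}(s,\bar X+z\Delta,u^{\tau,\e})\Delta\,dz\,\nu(ds).
\end{align*}
By \eqref{orders}, the term containing $\delta H_x$ is at most $C\e(\E\int_E\Theta^2ds)^{1/2}$ in absolute value. By dominated convergence, $H_{xx}(s,\bar X+z\Delta,u^{\tau,\e})\to H_{xx}(s)$ in $L^2(dz\otimes\nu\otimes\Pb)$. Here we use that $H$ does not depend on $u$ on $S$.

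The form $\mathcal B(x)=\E\int x^\top H_{xx}x\,d\nu$ is continuous on $L^4(\nu\otimes\Pb)$. Using \eqref{orders} again, we obtain
\begin{equation}\label{expand}
\frac{J(u^{\tau,\e})-J(\bar u)}\e=\frac1\e\int_E\E\,\delta H(s)ds+\frac12\mathcal B\Big(\frac{X_1}{\sqrt\e}\Big)+o(1)
\end{equation}
for every $\tau$. The last two terms are bounded uniformly in $\tau$ and $\e$. The first converges to $\E\,\delta H(\tau)$ in $L^1(d\tau)$.

It remains to find the limit of the second term for a.e.\ $\tau$. Let $\tau$ be a Lebesgue point of the bounded measurable map $s\mapsto\delta\sigma(\cdot,s)\in L^4(\nu\otimes\Pb)$. Put
\[
G=\frac{W(\tau+\e)-W(\tau)}{\sqrt\e},\qquad\psi=\delta\sigma(\cdot,\tau),\qquad\psi^\e=\psi\one_{(\tau+\e,T]} .
\]
The Burkholder--Davis--Gundy inequality gives
\[
\Big\|\frac1{\sqrt\e}\int_E\delta\sigma(\cdot,s)dW(s)-G\psi\Big\|_{L^4(\nu\otimes\Pb)}^4\le\frac C\e\int_E\|\delta\sigma(\cdot,s)-\psi\|^4_{L^4(\nu\otimes\Pb)}ds\to0 .
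\]
Also $\psi^\e\to\psi$ in $L^8_\F(\nu)$. Since $\psi^\e$ vanishes on $[0,\tau+\e]$, we have $\cL[G\psi^\e]=G\cL\psi^\e$. It follows that $X_1/\sqrt\e-G\xi_\tau\to0$ in $L^4(\nu\otimes\Pb)$.

Let $\Xi=\int\xi_\tau^\top H_{xx}\xi_\tau\,d\nu$, which belongs to $L^{3/2}(\Omega)$. By the right continuity of $\F$,
\[
\mathcal B(G\xi_\tau)-\E\,\Xi=\E\big[(G^2-1)(\E_{\tau+\e}\Xi-\E_\tau\Xi)\big]\to0 .
\]
Bounded convergence in \eqref{expand} now proves \eqref{formula} for bounded $a$.

\step{Step 3. A weighted estimate.}
This is the only step that uses \eqref{crit}.

\begin{lemma}\label{weighted}
There are numbers $\omega_k\to0$, $k\ge4$, with the following property. Let
\[
x(t)=\int_0^tf_1(t,s)ds+\int_0^tf_2(t,s)dW(s),\qquad\|f_1(\cdot,s)\|_\rho+\|f_2(\cdot,s)\|_\rho\le V(s),
\]
where $f_1,f_2,V$ are progressively measurable in $s$. With $\bar V=(\int_0^TV^2ds)^{1/2}$,
\[
\E\int_{\{a>k\}}a\,d\nu\le\omega_k,\qquad\E\int_{\{a>k\}}a|x|^2d\nu\le\omega_k\|\bar V\|_8^2 .
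\]
\end{lemma}

\begin{proof}
The first quantity tends to zero by dominated convergence. The drift part of $x$ is bounded by $\sqrt T\,\bar V$, and $\|\int_{\{a>k\}}a\,d\nu\|_2\to0$. So it suffices to treat the stochastic integral, which we call $M(t)$.

Let $\mathcal T_j=(r_j\mathbb Z\cap[0,T])\cup\{T\}$. These grids are nested, and $\mathcal T_j$ has at most $C/r_j$ points. Let $\pi_jt$ be the first point of $\mathcal T_j$ in $[t,T]$, and put
\[
M_j(t)=\int_0^tf_2(\pi_jt,s)dW(s),\qquad q_j=2^{j+1}.
\]
For $j\ge2$ define, with the convention $0/0=0$,
\[
\Gamma_j=\frac{\sup_t|M_{j+1}(t)-M_j(t)|+\|M-M_j\|_{L^{q_j}(\nu)}}{2^{j/2}\rho_j},\qquad\Gamma=\sup_t|M_2(t)|+\sup_{j\ge2}\Gamma_j .
\]
We claim that
\begin{equation}\label{Gamma}
\|\Gamma\|_3\le C\|\bar V\|_8 .
\end{equation}
We use the inequality $\|\sup_r|N(r)|\|_q\le C\sqrt q\,\|\langle N\rangle_T^{1/2}\|_q$, valid for $q\ge2$ and continuous martingales starting from zero, with $C$ independent of $q$ (see \cite{BY}).

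Suppose first that $\bar V\le1$. The difference $M_{j+1}(t)-M_j(t)$ is the value at $r=t$ of one of the martingales
\[
\int_0^r\big(f_2(t',s)-f_2(\pi_jt',s)\big)dW(s),\qquad r\le t',\quad t'\in\mathcal T_{j+1}.
\]
There are at most $C2^{q_j}$ of them, and each has quadratic variation at most $\rho_j^2$. For fixed $t$, the same bound holds for the martingale whose terminal value is $M(t)-M_j(t)$. Sum the $q_j$-th moments over $t'$ in the first case, and integrate them against $\nu$ in the second. This gives $\|\Gamma_j\|_{q_j}\le C$, uniformly in $j$. Since $q_j\ge8$, Markov's inequality and a sum over $j$ yield $\Pb(\Gamma>y)\le Cy^{-8}$.

In general, stop all integrals when $\int_0^\cdot V^2ds$ reaches $y$, and divide them by $\sqrt y$. We get
\[
\Pb(\Gamma>y)\le\Pb(\bar V^2\ge y)+Cy^{-4}\le(\E\bar V^8+C)y^{-4}.
\]
This proves \eqref{Gamma} when $\|\bar V\|_8=1$, and hence always, by homogeneity.

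The rest of the argument is pathwise. For $m\ge2$ let
\[
B_m=\{t\mid1/r_{m-1}<a(t)\le1/r_m\},\qquad a_m=\int_{B_m}a\,d\nu .
\]
Telescoping gives $|M_m|\le\Gamma D_m$. Put $p=2^m$, so that $r_m^{-1/p}=2$ and $q_m=2p$. By H\"older's inequality,
\[
\int_{B_m}a|M-M_m|^2d\nu\le2a_m^{1-1/p}\|M-M_m\|^2_{L^{2p}(\nu)}\le2a_m^{1-1/p}\Gamma^2D_m^2 .
\]
Considering the cases $a_m\ge r_m$ and $a_m<r_m$ separately, we see that $a_m^{1-1/p}\le2(a_m+r_m)$. Therefore, for $k\ge4$,
\[
\int_{\{a>k\}}a|M|^2d\nu\le C\Gamma^2\Sigma_k,\qquad\Sigma_k=\sum_{m:\,1/r_m>k}D_m^2(a_m+r_m).
\]
We have $\sum_mD_m^2r_m<\infty$. By \eqref{Dm} and \eqref{crit},
\[
\sum_{m\ge2}D_m^2a_m\le C\int aD(a)^2d\nu\le C\int(1+\Phi(a))d\nu\le C\quad\text{a.s.}
\]
So $\Sigma_k$ is bounded and tends to zero almost surely. Since $\E[\Gamma^2\Sigma_k]\le\|\Gamma\|_3^2\|\Sigma_k\|_3$, the lemma follows from \eqref{Gamma}.
\end{proof}

Applying the lemma to $\bar X-\varphi$, with $V=C(1+|\bar X|)$, gives
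\begin{equation}\label{barX}
\E\int_{\{a>k\}}a(1+|\bar X|^2)d\nu\le C\omega_k .
\end{equation}
As $\bar u$ is arbitrary, $J$ is finite on $\sU$.

\step{Step 4. The tail of the cost.}
Let $\widetilde J_k$ be the cost with rate $g\one_{\{a>k\}}$. We claim that
\begin{equation}\label{tail}
\int_0^{T-\e}\frac{|\widetilde J_k(u^{\tau,\e})-\widetilde J_k(\bar u)|}\e\,d\tau\le C\omega_k .
\end{equation}
Fix $\tau_0\in[0,\e)$. Consider those intervals $E_i=[\tau_0+i\e,\tau_0+(i+1)\e)$, $i\ge0$, that lie in $[0,T]$. There are at most $T/\e$ of them. Denote the corresponding objects by $u_i$, $\Delta_i$, $R_i^f$. It suffices to prove
\begin{equation}\label{sum}
\sum_i|\widetilde J_k(u_i)-\widetilde J_k(\bar u)|\le C\omega_k,
\end{equation}
because averaging over $\tau_0$ gives \eqref{tail}.

On $\{a>k\}$ we have $|g_x(t)|\le Ca(1+|\bar X|)$ and
\begin{equation}\label{gTaylor}
|g(t,\bar X+\Delta_i,u_i)-g(t,\bar X,\bar u)-g_x(t)\Delta_i|\le Ca\big((1+|\bar X|^2)\one_{E_i}+|\Delta_i|^2\big).
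\end{equation}
Lemma \ref{weighted} applies to $\Delta_i$ with $V=C(|\Delta_i|+(1+|\bar X|)\one_{E_i})$, for which $\|\bar V\|_8^2\le C\e$. By this and \eqref{barX}, the right-hand sides of \eqref{gTaylor} contribute at most $C\omega_k$ to \eqref{sum}.

For the linear terms, choose deterministic signs $s_i$ such that $x=\sum_is_i\Delta_i$ satisfies
\[
\sum_i\Big|\E\int_{\{a>k\}}g_x\Delta_i\,d\nu\Big|=\E\int_{\{a>k\}}g_x\,x\,d\nu .
\]
Since the $E_i$ are disjoint, \eqref{Rf} gives
\[
\Big\|\sum_is_iR_i^f(\cdot,s)\Big\|_\rho\le V_0(s):=C\Big(1+|\bar X(s)|+\sum_i|\Delta_i(s)|^2\Big).
\]
By \eqref{orders}, $\sup_s\|V_0(s)\|_8\le C$. By \eqref{Delta} and the linearity of $\cL$, also $\sup_t\|x(t)\|_8\le C$. So Lemma \ref{weighted} applies to $x$ with $V=C(|x|+V_0)$, and it gives $\E\int_{\{a>k\}}a|x|^2d\nu\le C\omega_k$. The Cauchy--Schwarz inequality and \eqref{barX} now bound the linear terms by $C\omega_k$. This proves \eqref{sum}.

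\step{Step 5. Passage to the limit.}
Step 2 applies to each truncated cost $J-\widetilde J_k$. Let $\e\downarrow0$ and use \eqref{tail} at two levels $k$ and $l$. We obtain
\[
\int_0^T|\E\sH_k^v(\tau)-\E\sH_l^v(\tau)|d\tau\le C(\omega_k+\omega_l),
\]
with $C$ independent of $v$. Apply this to $v_{\mathcal A}$, first with $\mathcal A=\{\sH_k^v>\sH_l^v\}$ and then with its complement. By \eqref{local},
\[
\E\int_0^T|\sH_k^v-\sH_l^v|d\tau\le C(\omega_k+\omega_l).
\]
Thus $\sH_k^v$ converges in $L^1(dt\otimes\Pb)$. By Step 2 and \eqref{tail}, the upper limit of the integral in \eqref{formula} is at most $C\omega_k$ for every $k\ge4$. Letting $k\to\infty$ completes the proof. \qed

\section{Concluding Remarks}

For SDEs, a pathwise integrable bound on the Hessian of the cost is enough for the maximum principle. For the FSVIEs of \cite{WY}, an additional logarithm is necessary and sufficient. The reason is that an adapted weight can choose when to observe the state, and so can choose the integrand of an It\^o integral after seeing the noise. Below the threshold, an optimal control may violate the maximum condition, and the cost may have no derivative along spikes.

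Our criteria concern the whole class of generators with a given modulus. It would be interesting to have a criterion for an individual convolution kernel; continuity of the associated Gaussian process is a natural candidate. Our examples also use a random weight or a random terminal time. We do not know whether the same failure can occur in a one-player problem with a fixed horizon and deterministic coefficients of polynomial growth.

\begin{thebibliography}{99}

\bibitem{BY} M.~T.~Barlow and M.~Yor, \emph{Semi-martingale inequalities via the Garsia--Rodemich--Rumsey lemma, and applications to local times}, J. Funct. Anal., 49 (1982), 198--229.

\bibitem{BPZ} Z.~Brze\'zniak, S.~Peszat, and J.~Zabczyk, \emph{Continuity of stochastic convolutions}, Czechoslovak Math. J., 51 (2001), 679--684.

\bibitem{Dud} R.~M.~Dudley, \emph{The sizes of compact subsets of Hilbert space and continuity of Gaussian processes}, J. Funct. Anal., 1 (1967), 290--330.

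\bibitem{Fer} X.~Fernique, \emph{Continuit\'e des processus Gaussiens}, C. R. Acad. Sci. Paris, 258 (1964), 6058--6060.

\bibitem{Ham} Y.~Hamaguchi, \emph{Global maximum principle for optimal control of stochastic Volterra equations with singular kernels: An infinite dimensional approach}, arXiv:2503.07514.

\bibitem{KMR} S.~Kwapie\'n, M.~B.~Marcus, and J.~Rosi\'nski, \emph{Two results on continuity and boundedness of stochastic convolutions}, Ann. Inst. H. Poincar\'e Probab. Statist., 42 (2006), 553--566.

\bibitem{MSWZ} W.~Meng, J.~Shi, T.~Wang, and J.-F.~Zhang, \emph{A general maximum principle for optimal control of stochastic differential delay systems}, arXiv:2302.03339.

\bibitem{NP} D.~Nualart and E.~Pardoux, \emph{Stochastic calculus with anticipating integrands}, Probab. Theory Related Fields, 78 (1988), 535--581.

\bibitem{Peng} S.~Peng, \emph{A general stochastic maximum principle for optimal control problems}, SIAM J. Control Optim., 28 (1990), 966--979.

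\bibitem{Wang} T.~Wang, \emph{Necessary conditions of Pontraygin's type for general controlled stochastic Volterra integral equations}, ESAIM Control Optim. Calc. Var., 26 (2020); see also arXiv:1802.01079.

\bibitem{WY} T.~Wang and J.~Yong, \emph{Spike variations for stochastic Volterra integral equations}, arXiv:2205.13486.

\bibitem{Yong} J.~Yong, \emph{Well-posedness and regularity of backward stochastic Volterra integral equations}, Probab. Theory Related Fields, 142 (2008), 21--77.

\bibitem{Yor} M.~Yor, \emph{Entropie d'une partition, et grossissement initial d'une filtration}, in Grossissements de filtrations: exemples et applications, Lecture Notes in Math. 1118, Springer, 1985.

\end{thebibliography}

\end{document}
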